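# A SHORT PROOF OF THE FEASIBLE DIRECTION THEOREM FOR γ-ACTIVE CONSTRAINTS IN CONVEX SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

□ *Martínez-Legaz, Todorov, and Zetina proved that, for a system of finite convex inequalities in $\mathbb{R}^n$ satisfying the Slater condition, a direction is feasible at a feasible point if every constraint has nonpositive derivative in that direction at each of its zeros within distance less than γ of the point. We prove this theorem in a few lines, from continuity and the monotonicity of the slopes of a convex function of one variable. The proof only requires each constraint function to be negative somewhere, and it shows that every step of length less than γ in the given direction is feasible.*

**Keywords** Active constraints; Convex optimization; Feasible directions; Semi-infinite programming.

**Mathematics Subject Classification** 90C34; 90C25.

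## 1. INTRODUCTION

Semi-infinite programming deals with optimization problems that have finitely many variables and possibly infinitely many constraints. In its convex version (CSIP), one considers the problem

$$\inf h(x) \quad \text{s.t.}\quad f_t(x)\le 0,\ \ t\in T, \tag{1}$$

where the index set $T$ is arbitrary and the functions $h,f_t:\mathbb{R}^n\to\mathbb{R}$ are convex. We write $F$ for the feasible set and $F^{opt}$ for the set of minimizers. For any $y\in\mathbb{R}^n$, feasible or not, we put $T(y):=\{t\in T\mid f_t(y)=0\}$. The Slater condition asks for a point $\hat x$ such that $f_t(\hat x)<0$ for all $t\in T$.

When $T$ is finite, the constraints indexed by $T(\bar x)$ determine $F$ near a feasible point $\bar x$. For infinite $T$ this fails, even under the Slater condition.

**Example 1.** Let $f_t(x):=x-1/t$ on $\mathbb{R}$, for $t=1,2,\dots$. Then $F=\,]-\infty,0]$, and $0$ is a Slater point, so $T(0)=\emptyset$. Nevertheless, every step to the right of $0$ leaves $F$.

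For linear systems, Goberna, López, and Todorov [3, 4] dealt with this difficulty by taking into account all the constraints that become active near $\bar x$. Martínez-Legaz, Todorov, and Zetina [6] carried the idea over to convex systems through the following notion, in which $B_n$ is the open unit ball and $\partial$ is the subdifferential.

**Definition 2** ([6, Definition 3]). For $\bar x\in\mathbb{R}^n$ and $\gamma>0$, the set of γ-active constraints at $\bar x$ is

$$W_\partial(\bar x,\gamma):=\bigcup\{\partial f_t(y)\mid y\in\bar x+\gamma B_n,\ t\in T(y)\}.$$

Their main result [6, Theorem 19], recalled below as Theorem 3, is a test for feasible directions under the Slater condition. It yields an estimate of the normal cone to $F$ and an optimality condition, both in terms of $W_\partial(\bar x,\gamma)$.

The proof in [6], which is the only earlier proof known to us, has four steps. Given a violated constraint $f_t$, it locates a zero of $f_t$ on the ray from $\bar x$ in the direction $d$. It uses this zero to exclude the case in which $\hat x-\bar x$ is a multiple of $d$. It then moves a segment of the ray toward $\hat x$ and finds a second zero $y$ on the new segment. Finally, it compares the derivatives of $f_t$ at $y$ in the three directions $d$, $\bar x-y$, and $\hat x-y$, by means of a linear relation among them and the sublinearity of the directional derivative.

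We keep the third step, the idea of which belongs to [6], and show that the other three are unnecessary. On the displaced segment, $f_t$ is a convex function of one variable that passes from a negative value to a positive one. Its slope at the crossing is therefore positive, and this is already the contradiction. The resulting proof has no cases, uses one zero and one direction, and relies on no result of [6].

The theorem can also be read as an invariance statement for the constant vector field $d$, in the spirit of Nagumo [7] and Brezis [1]. In that setting it is a classical device to perturb to a strict inequality and then examine a crossing point; see [9]. On the dual side, normal cones to sublevel sets are described in [8, Theorem 23.7] and, without the Slater condition, by Hantoute and Svensson [5] and by Caro, Correa, and Hantoute [2]. We use neither invariance theorems nor these formulas.

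Section 2 fixes the notation and collects the facts that we need. Section 3 contains the proof and its consequences.

## 2. PRELIMINARIES

The cone of feasible directions at $\bar x\in F$ is

$$D(F,\bar x):=\{d\in\mathbb{R}^n\mid \bar x+\epsilon d\in F\text{ for some }\epsilon>0\}.$$

For $S\subseteq\mathbb{R}^n$, we denote by $\operatorname{cone}S$ the convex cone generated by $S\cup\{0_n\}$, and we put $S^-:=\{v\mid u'v\le0\text{ for all }u\in S\}$.

A convex function $f:\mathbb{R}^n\to\mathbb{R}$ is continuous, and its one-sided directional derivatives $f'(y;d):=\lim_{\delta\to0^+}(f(y+\delta d)-f(y))/\delta$ exist [8, Corollary 10.1.1 and Theorem 23.1]. Its slopes along a line are nondecreasing, so that

$$f'(y;d)\ \ge\ \frac{f(y)-f(z)}{s}\qquad\text{whenever } y=z+sd,\ s>0. \tag{2}$$

Indeed, for $\delta>0$ convexity gives $(s+\delta)f(y)\le\delta f(z)+sf(y+\delta d)$. This says that $(f(y+\delta d)-f(y))/\delta\ge(f(y)-f(z))/s$, and (2) follows as $\delta\to0^+$. These are the only facts about convex functions that the main proof needs.

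The result to be proved is the following.

**Theorem 3** ([6, Theorem 19]). *Suppose that the Slater condition holds, and let $\bar x\in F$, $d\in\mathbb{R}^n$, and $\gamma>0$ satisfy*

$$f_t'(y;d)\le0\qquad\text{for all } y\in\bar x+\gamma B_n\text{ and } t\in T(y). \tag{3}$$

*Then $d\in D(F,\bar x)$.*

## 3. γ-ACTIVE CONSTRAINTS AND FEASIBLE DIRECTIONS

Since the proof treats one constraint at a time, the Slater point may depend on the constraint. We therefore work with the condition

$$\text{for each } t\in T\text{ there is } \hat x_t\in\mathbb{R}^n\text{ with } f_t(\hat x_t)<0. \tag{S}$$

The Slater condition implies (S). The system $\{x\le0,\ -x\le0\}$ in $\mathbb{R}$ shows that the converse is false.

### 3.1. The Feasible Direction Theorem

The next statement contains Theorem 3.

**Theorem 4.** *Suppose that* (S) *holds, and let $\bar x\in F$, $d\in\mathbb{R}^n$, and $\gamma>0$ satisfy* (3). *Then $\bar x+\epsilon d\in F$ for every $\epsilon>0$ with $\epsilon\|d\|<\gamma$. In particular, $d\in D(F,\bar x)$.*

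*Proof.* Fix such an $\epsilon$, and suppose that $f_t(\bar x+\epsilon d)>0$ for some $t\in T$. For $\lambda\in\,]0,1]$, the point $z:=(1-\lambda)\bar x+\lambda\hat x_t$ satisfies $f_t(z)<0$, by convexity. By continuity, we can take $\lambda$ so small that $z$ and $z+\epsilon d$ lie in the open ball $\bar x+\gamma B_n$ and $f_t(z+\epsilon d)>0$. Then $f_t$ vanishes at some point $y=z+sd$ with $0<s<\epsilon$, and $y$ lies in the ball as well. By (2),

$$f_t'(y;d)\ \ge\ \frac{-f_t(z)}{s}\ >\ 0,$$

which contradicts (3). □

The following example shows that (S) cannot be omitted and that the bound on the step cannot be increased.

**Example 5.** Take $n=1$, $\bar x=0$, and $d=1$.

(i) For the system $\{x^2\le0\}$ of [6, Example 22], condition (3) holds for every $\gamma>0$, but $D(F,0)=\{0\}$. Here (S) fails.

(ii) For the system $\{x-\gamma\le0\}$, condition (S) holds, and so does (3), because the constraint has no zero in $]-\gamma,\gamma[$. Every step of length greater than $\gamma$ in the direction $d$ is infeasible.

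### 3.2. Consequences for the γ-Active Constraints

It is shown in [6, Corollary 14 and Example 15] that the Slater condition is sufficient, but not necessary, for $0_n$ not to be γ-active. At a feasible point, (S) is the exact condition.

**Proposition 6.** *Let $\bar x\in F$ and $\gamma>0$. Then* (S) *holds if and only if $0_n\notin W_\partial(\bar x,\gamma)$.*

*Proof.* If $f_t(y)=0$ and $0_n\in\partial f_t(y)$, then $f_t\ge0$ on $\mathbb{R}^n$, so (S) fails. Conversely, if (S) fails, then $f_t\ge0$ on $\mathbb{R}^n$ for some $t$. As $\bar x$ is feasible, $f_t(\bar x)=0$, and hence $0_n\in\partial f_t(\bar x)\subseteq W_\partial(\bar x,\gamma)$. □

The deductions made in [6, Corollaries 20, 21, and 23] now go through with this weaker assumption in place of the Slater condition. We include them for completeness.

**Corollary 7.** *Let $\bar x\in F$ and $\gamma>0$ be such that $0_n\notin W_\partial(\bar x,\gamma)$. Then:*

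(i) *$W_\partial(\bar x,\gamma)^-\subseteq D(F,\bar x)$.*

(ii) *$D(F,\bar x)^-\subseteq\operatorname{cl}\operatorname{cone}W_\partial(\bar x,\gamma)$.*

(iii) *If $F=\{\bar x\}$, then $\operatorname{cone}W_\partial(\bar x,\gamma)=\mathbb{R}^n$.*

(iv) *If $\bar x\in F^{opt}$, then $(-\partial h(\bar x))\cap\operatorname{cl}\operatorname{cone}W_\partial(\bar x,\gamma)\ne\emptyset$.*

*Proof.* (i) Since $f_t'(y;d)=\max_{u\in\partial f_t(y)}u'd$ [8, Theorem 23.4], every $d\in W_\partial(\bar x,\gamma)^-$ satisfies (3). Apply Proposition 6 and Theorem 4.

(ii) Take polars in (i), and use the identity $(S^-)^-=\operatorname{cl}\operatorname{cone}S$ [8, Theorem 14.1].

(iii) Here $D(F,\bar x)^-=\mathbb{R}^n$, so $\operatorname{cone}W_\partial(\bar x,\gamma)$ is dense by (ii). A dense convex subset of $\mathbb{R}^n$ is the whole space [8, Theorem 6.3].

(iv) As $\bar x$ minimizes the finite convex function $h$ over the convex set $F$, there is $g\in\partial h(\bar x)$ with $g'(x-\bar x)\ge0$ for all $x\in F$ [8, Theorem 27.4]. Thus $-g\in D(F,\bar x)^-$, and (ii) applies. □
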